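# MICHEL-PENOT STATIONARITY OF A SLOWLY COOLED STOCHASTIC SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be the expectation of a random function on $\mathbb R^n$ with a square integrable Lipschitz constant. We study the stochastic subgradient method with Gaussian perturbations of Langevin type. The step size $k^{-a+o(1)}$ and the temperature $k^{-b+o(1)}$, where $b>0$ and $b+2/3<a<1$, are held constant on stages of random, factorially growing length. Almost surely, every cluster point is stationary for the limiting subdifferential. If $(2n-1)b<1-a$, then, almost surely on the event that the iterates are bounded, no path leads from a cluster point to a lower point without rising above its initial level. Every cluster point is then exactly stationary for the Michel-Penot subdifferential, and is a local minimizer if $F$ is semialgebraic or analytic. No regularity, chain rule, Sard condition or genericity is assumed. The threshold is sharp for $n\ge2$: if $(2n-1)b>1-a$, the method can converge with positive probability to a point where $F$ has a nonzero gradient.

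## Section 1. Introduction

Birge and Qi [3] proposed the Michel-Penot subdifferential $\partial^\diamond$ [17] as the basis for Lipschitzian stochastic programming. It omits the extraneous Clarke subgradients, and it commutes with expectation at almost every point. They ended by suggesting that these facts be combined with a subgradient method to compute stationary points. This raises a question. Can a stochastic subgradient method produce points with $0\in\partial^\diamond F(x)$ when the objective $F$ is only Lipschitzian? There are three difficulties.

- 1.1. The graph of $\partial^\diamond F$ need not be closed. For the function $F(x)=x^2\sin(1/x)+x/2$ considered in [3], one has $\partial^\diamond F(0)=\{1/2\}$, although local minimizers accumulate at $0$. An argument which drives a residual to zero and passes to the limit cannot exclude this point.

- 1.2. Stationarity conditions with closed graphs may say nothing. Suppose $F'=\pm1$ almost everywhere on $\mathbb R$, with each sign occurring on a set of positive measure in every interval [3, 1.2]. Then every point is stationary for both the Clarke and the limiting subdifferential. The Michel-Penot stationary points form a null set.

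- 1.3. The usual analysis needs a chain rule along curves and a Sard condition [7]. A Lipschitzian function may have neither, and Clarke subgradient sequences may then cycle [5].

Earlier work deals with these difficulties by restricting the function or weakening the conclusion. Davis, Drusvyatskiy, Kakade and Lee [7] proved Clarke stationarity for functions definable in an o-minimal structure. Davis, Drusvyatskiy and Jiang [6] obtained local minimizers for almost every linear perturbation of a definable, Clarke regular function. J. Li [14] showed that regularity cannot be dropped in their bounded noise model. S. Li and Hu [15] gave a bounded noise counterexample and a Gaussian avoidance theorem for one class of critical points of definable functions. For general Lipschitzian functions, methods such as that of [20] certify a relaxation of Clarke stationarity. At the other extreme, annealing with a logarithmically decreasing temperature approaches the global minimizers of smooth functions in probability [10][13].

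We consider the iteration
$$x_{k+1}=x_k-\alpha\,G(x_k,w_k)+\sqrt{2\alpha T}\,\zeta_k, \tag{1}$$
where $G$ is a sampled subgradient and $\zeta_k$ is standard Gaussian. The step size $\alpha$ and the temperature $T$ decrease in stages, at the polynomial rates $k^{-a+o(1)}$ and $k^{-b+o(1)}$, where
$$b>0,\qquad b+\tfrac23<a<1. \tag{2}$$
The perturbation is much larger than the step, so this is a different regime from [6][7][14][15]. Section 2 gives the method and its assumptions, which ask only for a square integrable Lipschitz constant and measurability. It also defines *terminal points*, from which one cannot reach a lower value without first rising above the initial one.

Section 3 contains three estimates for Langevin diffusions with Lipschitzian potentials. Section 4 transfers them to one stage of the method.

In Section 5 we prove that cluster points are almost surely stationary for the limiting subdifferential. The main result is Theorem 5.2: if $(2n-1)b<1-a$, then the cluster points of bounded runs are almost surely terminal, and hence Michel-Penot stationary. We know of no earlier theorem that gives either conclusion for a stochastic subgradient method on all Lipschitzian objectives.

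The proof overcomes 1.1 as follows. At the end of a stage, the iterate is unlikely to be at a point from which a route with low barriers leads downhill. All later stages are much colder, so the later trajectory crosses only low barriers. If it clustered at a nonterminal point, the trajectory itself would supply such a route.

In Section 6 we show that, for $n\ge2$, Michel-Penot stationarity can fail as soon as $(2n-1)b>1-a$. Section 7 treats locally Lipschitzian data and constraints. It also shows that, under the hypotheses of Theorem 5.2, cluster points are local minimizers for every definable objective, without regularity or a generic perturbation. Our results are asymptotic, and we claim no complexity advantage over global search.

## Section 2. Terminal Points and the Method

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. For a locally Lipschitzian $F:\mathbb R^n\to\mathbb R$, let
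$$F^\diamond(x;d)=\sup_{d'}\limsup_{t\downarrow0}\frac{F(x+td'+td)-F(x+td')}{t},$$
$$\partial^\diamond F(x)=\{u:\langle u,d\rangle\le F^\diamond(x;d)\text{ for all }d\}.$$
This set is $\{\nabla F(x)\}$ whenever the gradient exists. We write $\partial F$ for the limiting (Mordukhovich) subdifferential. It has a closed graph, contains $0$ at local minimizers, and satisfies $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$ [18].

Call $x$ a *terminal point* of $F$ if $F$ is constant on every compact connected subset of $\{F\le F(x)\}$ that contains $x$. This is the continuous analogue of Hajek's notion of a local minimum on a finite graph [12].

2.1. If $x$ is terminal, then $0\in\partial^\diamond F(x)$. Otherwise $F^\diamond(x;d)<0$ for some $d$. Taking $d'=0$ gives $F(x+td)<F(x)$ for all small $t>0$.

2.2. Suppose that $F$, restricted to a ball around a terminal point $x$, is definable in an o-minimal structure on the real field. Then $x$ is a local minimizer. Otherwise the curve selection lemma [8] gives an arc from $x$ that lies in $\{F<F(x)\}$ apart from its initial point. This covers semialgebraic, subanalytic and real analytic functions.

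2.3. In general a terminal point need not be a local minimizer. The origin is an example for $x^2\sin(1/x)$.

Let $(W,\mathcal A,P)$ be a probability space and let
$$F(x)=\int_W f_w(x)\,P(dw).$$
We assume the following.

- (i) For each $x\in\mathbb R^n$, the map $w\mapsto f_w(x)$ is integrable.
- (ii) Each $f_w$ is $\ell(w)$-Lipschitzian on $\mathbb R^n$, where $\int\ell^2\,dP\le L^2$ and $1\le L<\infty$.
- (iii) The map $G:\mathbb R^n\times W\to\mathbb R^n$ is jointly measurable, $|G(x,w)|\le\ell(w)$, and $G(\cdot,w)=\nabla f_w$ almost everywhere for each $w$.

Every jointly measurable selection of $\partial^\diamond f_w(x)$ satisfies (iii). A selection of the Clarke subdifferential need not.

2.4. The function $v(x)=\int G(x,w)\,P(dw)$ satisfies $|v|\le L$, and $v=\nabla F$ almost everywhere. Indeed, by the Rademacher and Fubini theorems, for almost every $x$ one has $G(x,w)=\nabla f_w(x)$ for almost every $w$. Dominated convergence then applies. This is the argument of [3, Proposition 5.4].

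*The method* starts at any $x_0$ and runs in stages $m=1,2,\dots$. Put $N_m=m!$. Stage $m$ performs $K_m$ steps of (1) with
$$\alpha=N_m^{-a},\qquad T=T_m=N_m^{-b},$$
where $K_m$ is uniform on $\{N_m+1,\dots,2N_m\}$. The samples $w_k$ have law $P$, and all the $w_k$, $\zeta_k$ and $K_m$ are independent. The last iterate of a stage is the first iterate of the next. Randomly chosen stopping indices are familiar from [11].

Conditions (i)–(iii) and (2) are in force unless we say otherwise. The letter $C$ denotes constants that depend only on $n$ and $L$.

## Section 3. Diffusions with Lipschitzian Potentials

Let $g$ be $L$-Lipschitzian on $\mathbb R^n$, let $\mu(dz)=e^{-g(z)}dz$, and consider
$$dZ_t=-\nabla g(Z_t)\,dt+\sqrt2\,dB_t .$$
We use the following classical facts.

- The solution exists, is unique in law and is strong Markov. Its law does not change if the drift is changed on a null set [19].
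- Its semigroup is symmetric on $L^2(\mu)$, with Dirichlet form $\int|\nabla u|^2d\mu$. Killing on exit from a ball $U$ corresponds to the closure of this form on $C_c^\infty(U)$ [9].
- It has a continuous transition density $q_t$, and $q_1\le C$ [1].

By the Markov property, $q_t\le C$ for $t\ge1$. Symmetry then gives
$$q_t(z,z')=e^{g(z)-g(z')}q_t(z',z)\le Ce^{g(z)-g(z')},\qquad t\ge1. \tag{3}$$

**Lemma 3.1 (Ascent).** *For $t\ge1$ and $H,D>0$,*
$$\Pr\nolimits_z\{g(Z_t)>g(z)+H\}\le C(D^ne^{-H}+t/D).$$

Proof: Use (3) on $B(z,D)$. Outside this ball use $E|Z_t-z|\le Ct$ and Markov's inequality. ■

Let $Q(y)$ and $Q^*(y)$ be the closed cubes with center $y$ and sides $1$ and $3$. A *chain* is a sequence $y_0,\dots,y_p$ with $\|y_{l+1}-y_l\|_\infty\le1$. Translating each cube to the next shows that, for $u\in H^1_{\rm loc}$,
$$\|u\|_{L^2(Q(y_0))}\le\|u\|_{L^2(Q(y_p))}+\sqrt n\sum_{l<p}\|\nabla u\|_{L^2(Q^*(y_l))}. \tag{4}$$
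Norms are taken for Lebesgue measure unless $\mu$ is shown. Path estimates of this kind are standard in annealing [13]. The next lemma is a continuous form of the bound of an occupation time by a resistance [16].

**Lemma 3.2 (Occupation).** *Let $y_0,\dots,y_p$, $p\ge1$, be a chain of distinct points of $\mathbb Z^n$. Suppose that $g(y_l)\le g(y_0)+H$ for all $l$ and that $g(y_p)\le g(y_0)-D$. Then, for every $z$ and every $\tau>0$,*
$$\int_0^\infty e^{-t/\tau}\Pr\nolimits_z\{Z_t\in Q(y_0)\}\,dt\le C(pe^H+\tau e^{-D}).$$

Proof: Normalize $g(y_0)=0$. Put $Q=Q(y_0)$ and $R=pe^H+\tau e^{-D}\ge1$. Denote the left hand side by $u(z)$, so that $0\le u\le\tau$. Since $u$ is the resolvent applied to $1_Q$,
$$\mathcal E:=\int|\nabla u|^2d\mu+\tau^{-1}\int u^2d\mu=\int_Qu\,d\mu\le C\|u\|_{L^2(Q)}.$$
The first term on the right of (4) is at most $C(\tau e^{-D}\mathcal E)^{1/2}$. The cubes $Q^*(y_l)$ have bounded overlap, so the Cauchy-Schwarz inequality bounds the second by $C(pe^H\mathcal E)^{1/2}$. Thus $\|u\|_{L^2(Q)}\le C\sqrt{R\mathcal E}$. It follows that $\mathcal E\le CR$ and $\|u\|_{L^2(Q)}\le CR$.

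Choose a ball $B$ around $y_0$, of radius depending only on $n$ and $L$, such that $\Pr_z\{Z_1\notin B\}\le1/2$ for $z\in Q$. Applying (4) to chains of bounded length gives
$$\|u\|_{L^2(B)}\le C(\|u\|_{L^2(Q)}+\sqrt{\mathcal E})\le CR.$$
Since $q_1\le C$, for $z\in Q$ we obtain
$$u(z)\le1+E_zu(Z_1)\le CR+\tfrac12\sup u.$$
The strong Markov property at the first entrance into $Q$ gives $\sup u=\sup_Qu$. Hence $\sup u\le CR$. ■

The third lemma turns a lower bound on limiting subgradients into descent. For smooth functions, a related isoperimetric argument appears in [21]. Here no continuous field of descent directions is available, and we use a separate chain for each cube.

**Lemma 3.3 (Descent).** *For each $\epsilon>0$ there are $c,\rho_0>0$, depending only on $n,L,\epsilon$, with the following property. If $\rho\ge\rho_0$ and $\rho/(8L)\le t\le\rho/(2L)$, then*
$$\Pr\nolimits_z\{\sup_{t'\le t}|Z_{t'}-z|\ge\rho\}\le e^{-c\rho}.$$
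*If also $\operatorname{dist}(0,\partial g)>\epsilon$ on $B(z,2\rho)$, then*
$$\Pr\nolimits_z\{g(Z_t)>g(z)-c\rho\}\le e^{-c\rho}.$$

Proof: The drift contributes at most $\rho/2$ to the displacement. The first estimate is therefore a Gaussian tail bound.

Suppose that $\overline B(y,1)\subset B(z,2\rho)$. By the sum rule, $g+\epsilon|\cdot-y|$ cannot attain its minimum over this ball at an interior point. Hence there is $y'$ with $|y'-y|=1$ and $g(y')\le g(y)-\epsilon$.

Let $U=B(z,\rho)$ and $u\in C_c^\infty(U)$. From each $y_0\in\mathbb Z^n$ whose cube meets $U$, repeat this step until the cube $Q(y_p)$ misses $U$. The process stops because $g$ is bounded on $B(z,2\rho)$. We have $g(y_l)\le g(y_0)-\epsilon l$ and $|y_l-y_0|\le l$. Thus (4) gives
$$\|u\|_{L^2(Q(y_0),\mu)}\le C\sum_{l\ge0}e^{-\epsilon l/2}\|\nabla u\|_{L^2(B(y_0,\,l+2\sqrt n),\,\mu)}.$$
For fixed $l$, a point lies in at most $C(l+1)^n$ of these balls. Taking the $\ell^2$ norm over $y_0$, we get
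$$\|u\|_{L^2(\mu)}\le C\sum_{l\ge0}e^{-\epsilon l/2}(l+1)^{n/2}\,\|\nabla u\|_{L^2(\mu)}\le\kappa^{-1/2}\|\nabla u\|_{L^2(\mu)},$$
where $\kappa=\kappa(n,L,\epsilon)\in(0,1]$. The semigroup killed outside $U$ therefore has norm at most $e^{-\kappa t}$.

Normalize $g(z)=0$. By (3), the density of $Z_1$ with respect to $\mu$ is at most $C$. It has integral one, so its $L^2(\mu)$ norm is at most $C$. The set $U'=U\cap\{g>-\kappa t\}$ has $\mu(U')\le C\rho^ne^{\kappa t}$. Hence the probability of staying in $U$ and ending in $U'$ is at most
$$Ce^{-\kappa(t-1)}\mu(U')^{1/2}\le C\rho^{n/2}e^{-\kappa t/2}.$$
Add the probability of leaving $U$, and decrease $c$ if necessary. ■

## Section 4. One Stage of the Method

Fix a stage $m$ and condition on its starting point. We drop the index $m$ and put
$$h=\alpha/T=N^{b-a},\qquad\tau=Nh=N^{1-a+b},\qquad\Lambda=\log N,\qquad g(z)=F(Tz)/T.$$
By (2),
$$\tau\sqrt h=N^{-\beta},\qquad\text{where }\beta=\tfrac32(a-b)-1\in(0,\tfrac12). \tag{5}$$
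The iterates of the stage, divided by $T$, satisfy
$$z_{j+1}=z_j-hG(Tz_j,w_j)+\sqrt{2h}\,\zeta_j .$$
Continue this recursion for all $j$, using fresh samples. The stage consists of its first $K$ steps, and $K$ is independent of the sequence $(z_j)$.

Let $Z$ be the diffusion for $g$ with $Z_0=z_0$. By 2.4, we may take its drift to be $-V$, where $V(z)=v(Tz)$. Let $\pi_j$ and $\nu_t$ be the laws of $z_j$ and $Z_t$, and let $\|\cdot\|$ denote the total variation norm. When the drift is evaluated exactly, the following estimate is due to Bencheikh and Jourdain [2]. We give a proof that allows sampling.

**Lemma 4.1.** *One has $\|\pi_j-\nu_{jh}\|\le C\sqrt h$ for $jh\le2$. Also $\|\nu_t-\nu_{t'}\|\le C\sqrt h$ for $1\le t\le t'\le t+h$.*

Proof: Let $\phi\in C_c^\infty$ with $|\phi|\le1$. Let $\phi_t$ be its convolution with the Gaussian law of covariance $2t$ times the identity. The derivatives of $\phi_t$ of order $i\le3$ are bounded by $Ct^{-i/2}$. For $0<t\le t'$, the heat equation then gives
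$$|\phi_t-\phi_{t'}|\le C\sqrt{(t'-t)/t},\qquad|\nabla\phi_t-\nabla\phi_{t'}|\le C(t^{-1/2}-t'^{-1/2}). \tag{6}$$
By Itô's formula,
$$E\phi(Z_t)=\phi_t(z_0)-\int_0^tE\langle V,\nabla\phi_{t-r}\rangle(Z_r)\,dr. \tag{7}$$
Subtracting (7) at two times and using (6), we obtain
$$\|\nu_t-\nu_{t'}\|\le C\sqrt{(t'-t)/t},\qquad0<t\le t'\le2. \tag{8}$$
Markov kernels contract total variation, so the second assertion follows from the case $t=1$.

Now let $t=lh\le2$. For $j<l$, integration over $\zeta_j$ gives
$$E\phi_{t-(j+1)h}(z_{j+1})=E\phi_{t-jh}\big(z_j-hG(Tz_j,w_j)\big).$$
Expand the right hand side by Taylor's formula and sum over $j$. This yields
$$E\phi(z_l)=\phi_t(z_0)-h\sum_{j<l}E\langle V,\nabla\phi_{t-jh}\rangle(z_j)+\mathcal R, \tag{9}$$
where, by (ii) and (iii), $|\mathcal R|\le C\sum_{j<l}h^2/(t-jh)\le C\sqrt h$.

Put $\omega_j=\|\pi_j-\nu_{jh}\|$, and let $jh\le r<(j+1)h$. By (6) and (8), the corresponding expectations in (7) and (9) differ by at most
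$$C(t-jh)^{-1/2}\big(\omega_j+(j+1)^{-1/2}\big)+C\big((t-r)^{-1/2}-(t-r+h)^{-1/2}\big).$$
For $j=0$ we have used the trivial bound $2$ in place of (8). Integrate over $r$ and use $\sum_{j<l}(l-j)^{-1/2}(j+1)^{-1/2}\le C$. The result is
$$\omega_l\le C\sqrt h+C\sum_{j<l}h\big((l-j)h\big)^{-1/2}\omega_j .$$
For $\lambda>0$, the number $\omega^*=\max_{lh\le2}e^{-\lambda lh}\omega_l$ thus satisfies $\omega^*\le C\sqrt h+C\lambda^{-1/2}\omega^*$. Taking $\lambda$ large proves the first assertion. ■

Put $J=\lceil1/h\rceil$, so that $1\le Jh\le2$, and put $I=\lceil2N/J\rceil\le3\tau$. We call $S_i=z_{iJ}$, $0\le i\le I$, the *skeleton*. Lemma 4.1 is uniform in the starting point. Applying it block by block and using (5), we get
$$\big\|\operatorname{law}(S_i)_{i\le I}-\operatorname{law}(Z_{iJh})_{i\le I}\big\|\le CN^{-\beta},\qquad\max_{j\le2N}\|\pi_j-\nu_{jh}\|\le CN^{-\beta}. \tag{10}$$

We say that an event holds *with high probability* if, for all large $m$, it fails with probability at most $CN^{-\beta}$, uniformly in the starting point of the stage. These failure probabilities are summable over $m$.

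**Proposition 4.2.** *Fix $\epsilon>0$ and deterministic numbers $\rho=\rho_m\ge\Lambda^2$. Put $p=\lfloor\rho/(4L)\rfloor$, and let $c$ be as in Lemma 3.3. With high probability the following hold, for all skeleton indices between $0$ and $I$.*

- (a) *$|z_j-S_i|\le\Lambda$ whenever $i<I$ and $iJ\le j\le(i+1)J$.*
- (b) *$g(z_{j'})\le g(z_j)+C\Lambda$ whenever $j\le j'\le IJ$.*
- (c) *$|S_{i'}-S_i|<\rho$ whenever $0\le i'-i\le p$.*
- (d) *$g(S_{i+p})\le g(S_i)-c\rho$ whenever $\operatorname{dist}(0,\partial g)>\epsilon$ on $B(S_i,2\rho)$.*

Proof: Within one block the subgradient terms contribute at most $h\sum\ell(w_j)$. This sum has mean at most $2L$ and variance at most $2L^2h$. It exceeds $2L+1$ with probability at most $Ch$. The Gaussian partial sums exceed $\Lambda/2$ with probability at most $Ce^{-\Lambda^2/C}$. Summing over the blocks proves (a).

Apply Lemma 3.1 with $D=N^4$ and $H=(4n+3)\Lambda$ to each pair of skeleton times of $Z$. There are at most $CN^2$ pairs, and each fails with probability at most $CN^{-3}$. Together with (10) and (a), this proves (b).

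Finally, apply Lemma 3.3 with $t=pJh$ at each skeleton time of $Z$. The total failure probability is at most $CNe^{-c\Lambda^2}$. Now (10) gives (c) and (d). ■

## Section 5. Convergence of the Method

**Theorem 5.1 (Limiting Stationarity).** *Assume (i)–(iii) and (2). Almost surely, $F(x_k)$ converges in $[-\infty,\infty)$, and every cluster point $\bar x$ satisfies $0\in\partial F(\bar x)$. If $F$ has bounded sublevel sets, then the iterates are almost surely bounded.*

Proof: Apply Proposition 4.2 with $\rho=r/T$, for all positive rational $r$ and $\epsilon$. By the Borel-Cantelli lemma, almost surely its conclusions hold for each such pair in all sufficiently late stages.

For a suitable constant $C$, put
$$\delta_m=C\sum_{m'\ge m}T_{m'}\log N_{m'}.$$
The ratio of successive terms tends to zero. Hence $\delta_m\to0$ and
$$\delta_{m+1}=o(T_m\log N_m). \tag{11}$$
By (a) and (b), if $m$ is large and $k\le k'$ are not earlier than the start of stage $m$, then
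$$F(x_{k'})\le F(x_k)+\delta_m,\qquad|x_{k+1}-x_k|\le\delta_m. \tag{12}$$
Thus $F(x_k)$ is bounded above and converges in $[-\infty,\infty)$. The assertion on bounded iterates follows.

Suppose that $\bar x$ is a cluster point with $0\notin\partial F(\bar x)$. The limit of $F(x_k)$ is then finite. Since the graph of $\partial F$ is closed, there are rational $r,\epsilon>0$ with $\operatorname{dist}(0,\partial F)>\epsilon$ on $B(\bar x,5r)$.

Consider a late stage that has an iterate $Tz_j$ in $B(\bar x,r)$. Let $i=\max\{0,\lfloor j/J\rfloor-p\}$. Since $pJ=O(N^a)=o(N)$, both $TS_i$ and $TS_{i+p}$ are iterates of this stage. By (a) and (c),
$$|TS_i-\bar x|\le r+T\Lambda+r\le3r.$$
Therefore (d) gives $F(TS_{i+p})\le F(TS_i)-cr$. This happens in infinitely many stages, which contradicts the convergence of $F(x_k)$. ■

**Theorem 5.2 (Terminal Point Theorem).** *Assume (i)–(iii), (2) and*
$$(2n-1)\,b<1-a. \tag{13}$$
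*Almost surely on the event that the iterates are bounded, every cluster point $\bar x$ is a terminal point of $F$. In particular, $0\in\partial^\diamond F(\bar x)$.*

Proof: Fix an integer $R\ge1$ and a rational $\epsilon>0$. Put
$$H_m=(1+L)\delta_{m+1}/T_m+L\sqrt n .$$
These numbers are deterministic, and $e^{H_m}=N_m^{o(1)}$ by (11).

We use the notation of Section 4 for stage $m$. Call $y_0\in\mathbb Z^n$ *unsettled* if it begins a chain $y_0,\dots,y_p$ of distinct lattice points in $B(0,R/T)$ with
$$g(y_l)\le g(y_0)+H_m\quad(0\le l\le p),\qquad g(y_p)\le g(y_0)-\epsilon/T.$$
Let $A_m$ be the union of the cubes $Q(y_0)$ over all unsettled points. Let $\xi_m$ be the last iterate of stage $m$.

We first show that $\xi_m/T_m$ is unlikely to lie in $A_m$. The ball $B(0,R/T)$ contains $M\le CR^nN^{bn}$ lattice points. This number bounds both the number of unsettled points and the length of their chains. Condition on the starting point of the stage. By the independence of $K$, (10), Lemma 4.1 and Lemma 3.2,
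$$\begin{aligned}
\Pr\{\xi_m/T\in A_m\}&=\frac1N\sum_{j=N+1}^{2N}\pi_j(A_m)\\
&\le\frac1\tau\int_0^{3\tau}\nu_t(A_m)\,dt+CN^{-\beta}\\
&\le C\Big(\frac{M^2e^{H_m}}{\tau}+Me^{-\epsilon/T}+N^{-\beta}\Big).
\end{aligned}$$
The first term is at most $N^{(2n-1)b-(1-a)+o(1)}$. By (13), the whole bound tends to zero. Fatou's lemma now shows that, almost surely, for every pair $(R,\epsilon)$,
$$\xi_m/T_m\notin A_m\quad\text{for infinitely many }m. \tag{14}$$

Take a bounded run on which (12) and (14) hold. Suppose that a cluster point $\bar x$ is not terminal. There is then a compact connected set $\Sigma\subset\{F\le F(\bar x)\}$ that contains $\bar x$ and a point $x'$ with $F(x')<F(\bar x)-2\epsilon$, for some rational $\epsilon>0$. Choose $R$ so that $B(0,R-1)$ contains $\Sigma$ and all the iterates.

Join the successive iterates from $\xi_m$ onward by segments. Let $\Sigma_m$ be the union of $\Sigma$ with the closure of this polygonal path. Both sets contain $\bar x$, so $\Sigma_m$ is compact and connected. Since $\xi_m$ starts stage $m+1$, (12) gives, for large $m$,
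$$F\le F(\xi_m)+(1+L)\delta_{m+1}\quad\text{on }\Sigma_m. \tag{15}$$
On $\Sigma$ this follows from $F(\bar x)=\lim F(x_k)$.

The lattice cubes that meet $\Sigma_m/T$ form a finite closed cover of a connected set. Among their centers there is therefore a chain of distinct points with $\xi_m/T\in Q(y_0)$ and $x'/T\in Q(y_p)$. For large $m$ it lies in $B(0,R/T)$. By (15), $g(y_l)\le g(y_0)+H_m$ for all $l$. Since $F(\xi_m)\to F(\bar x)$, for large $m$ we also have
$$g(y_p)-g(y_0)\le\frac{F(x')-F(\xi_m)}{T}+L\sqrt n\le-\frac{\epsilon}{T}.$$
Hence $\xi_m/T_m\in A_m$ for all large $m$, contrary to (14). The last assertion follows from 2.1. ■

**Remark 5.3.** The abrupt drops in temperature are used in (11), and the random stage lengths are used to obtain (14). We do not assert Theorem 5.2 for a smoothly decreasing temperature, or when equality holds in (13).

## Section 6. Sharpness of the Cooling Exponent

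Condition (13) says that the rescaled duration $\tau$ of a stage exceeds $T^{-2n}$ by a power of $N$. This is the time needed to diffuse along a channel that passes through $T^{-n}$ unit cubes. We now build such channels.

**Theorem 6.1 (Sharpness).** *Let $n\ge2$, and assume (2) and $(2n-1)b>1-a$. There is a Lipschitzian function $F$ with bounded sublevel sets, differentiable at $0$ with $\nabla F(0)\ne0$, for which the method with $f_w=F$ converges to $0$ with positive probability from every initial point.*

Proof: Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Choose $\eta\in(0,b/2)$ with
$$2n(b-2\eta)>1-a+b+2\eta. \tag{16}$$
Put
$$s_m=2^{-m},\qquad d_m=N_m^{\eta-b},\qquad r_m=\lfloor N_m^{b-2\eta}\rfloor.$$
Then $r_md_m\le N_m^{-\eta}=o(s_m^2)$.

*The channel.* Let $m_0$ be large. For $m\ge m_0$, consider the grid $(s_m,0)+d_m\{0,\dots,r_m-1\}^n$. Let $\Gamma_m$ be a path along its edges that visits each grid point once and sweeps the slices $\{s=\text{const}\}$ in decreasing order of $s$. Join the end of $\Gamma_m$ to the start of $\Gamma_{m+1}$ by a segment. Precede $\Gamma_{m_0}$ by a ray that comes from $s=+\infty$ parallel to the $s$-axis.

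The resulting polygonal path lies in $\{|y|\le s^2/2\}$, and $s$ is nonincreasing along it. Perturb it slightly to make $s$ strictly decreasing, and smooth it. This gives a smooth graph
$$\Gamma=\{(s,\gamma(s)):s>0\},\qquad|\gamma(s)|\le s^2.$$
We take the perturbation so small that, for every $m\ge m_0$, the points of $\Gamma$ with $s\le2s_m$ lie within $d_m/10$ of the polygonal path.

*The function.* Let $c$ be the constant of Lemma 3.3 for $L=2$ and $\epsilon=1/2$. Choose a continuous function $\theta$ that vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$ and tends to infinity, such that for $s>0$ and $m\ge m_0$,
$$0<\theta'(s)\le\min\{1/4,c/2\},\qquad\theta(s)\le s^2,\qquad\theta(2s_m)\le T_m.$$
Let $e$ be the last coordinate vector, and define
$$F_0(x)=\operatorname{dist}(x,\Gamma)+\theta(s),$$
$$F(x)=\operatorname{median}\{\langle e,x\rangle-6|x|^2,\ F_0(x),\ \langle e,x\rangle+6|x|^2\}.$$
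The inequality $|F_0(x)-\langle e,x\rangle|\le6|x|^2$ holds for $|x|\ge1$ and on the open set $O=\{s>0,\ |y|<2s^2\}$. Thus $F=F_0$ on both sets. It follows that $F$ is Lipschitzian with bounded sublevel sets. Also $F(x)=\langle e,x\rangle+O(|x|^2)$, so $\nabla F(0)=e$.

We first run the method on the $2$-Lipschitzian function $F_0$. Put
$$D_m=\{x:s\ge s_m,\ \operatorname{dist}(x,\Gamma)\le5T_m\log^2N_m\}.$$
We claim that if stage $m$ starts in $D_{m-1}$, then with high probability it ends in $D_m$ and all its iterates satisfy
$$\operatorname{dist}(x,\Gamma)\le d_m/10,\qquad s\ge s_m. \tag{17}$$

*The iterates stay near the channel.* Off $\overline\Gamma$, the limiting subgradients of the distance function have norm one [18, Example 8.53]. Hence $\operatorname{dist}(0,\partial F_0)\ge3/4$ there. Apply Proposition 4.2 with $\epsilon=1/2$ and $\rho=\Lambda^2$, and put $\sigma(z)=\operatorname{dist}(Tz,\Gamma)/T$.

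If $\sigma(S_i)>2\rho$, then (c), (d) and $\theta'\le c/2$ give $\sigma(S_{i+p})\le\sigma(S_i)-c\rho/2$. Otherwise (c) gives $\sigma(S_{i+p})\le3\rho$. Initially $\sigma(S_0)\le5m^b\rho$. By induction, (a) and (c),
$$\sigma(z_j)\le2\rho+\max\Big\{3\rho,\ 5m^b\rho-\frac{c\rho}{2}\Big\lfloor\frac{j}{pJ}\Big\rfloor\Big\}.$$
For large $m$, this is at most $N^\eta/10$ throughout the stage, and at most $5\rho$ when $j\ge N$. This proves both claims about the distance to $\Gamma$.

*The iterates do not cross $\Gamma_m$.* Let $U$ be the set of $z$ for which $x=Tz$ satisfies
$$\operatorname{dist}(x,\Gamma)\le d_m/10,\qquad s_m+d_m\le s\le s_m+(r_m-2)d_m.$$
For large $m$, the volume of $U$ is at most $T^{-n}$, and $0\le g\le N^\eta$ on $U$. Each such $x$ lies within $d_m/5$ of $\Gamma_m$. Number the edges of $\Gamma_m$ in order, and let $\psi(z)$ be the number of the first edge within $d_m/5$ of $Tz$. Disjoint grid edges are at distance at least $d_m$, and $T\Lambda\le d_m/5$. Therefore
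$$|\psi(z)-\psi(z')|\le1\quad\text{if }z,z'\in U\text{ and }|z-z'|\le\Lambda. \tag{18}$$

Suppose that the estimates above hold and that some iterate has $s<s_m$. By (a), the skeleton crosses the slab that defines $U$, with jumps of length at most $\Lambda$. It then contains a run of consecutive points of $U$ along which $\psi$ increases by at least
$$(r_m-4)r_m^{n-1}\ge r_m^n/2+1.$$
By (10), it suffices to show that such a run is unlikely for the skeleton of $Z$.

We use Carne's argument [4]. Let $\mathcal K$ be the operator on $L^2(U,\mu)$ given by
$$\mathcal Ku(z)=\int_U q_{Jh}(z,z')\,1_{\{|z-z'|\le\Lambda\}}\,u(z')\,dz'.$$
It is self-adjoint and has norm at most one. If $Y_l$ is simple random walk and $\mathcal C_j$ is the $j$th Chebyshev polynomial, then $\mathcal K^l=E\,\mathcal C_{|Y_l|}(\mathcal K)$, and $\|\mathcal C_j(\mathcal K)\|\le1$.

Suppose that $\varphi$ and $\chi$ vanish outside two sets on which the values of $\psi$ differ by at least $r_m^n/2$. By (18), polynomials in $\mathcal K$ of smaller degree contribute nothing to their pairing. For $l\le3\tau$, Hoeffding's inequality thus gives
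$$|\langle\varphi,\mathcal K^l\chi\rangle|\le2\exp\big(-r_m^{2n}/(24\tau)\big)\,\|\varphi\|_{L^2(\mu)}\|\chi\|_{L^2(\mu)}.$$

Condition on the first point $z\in U$ of a possible run. Let $\varphi$ be the $\mu$-density of the next point, restricted to $U\cap\overline B(z,\Lambda)$. Let $\chi$ be the indicator of $\{\psi\ge\psi(z)+r_m^n/2+1\}$. By (3), $\|\varphi\|_{L^2(\mu)}^2\le Ce^{N^\eta}$, while $\|\chi\|_{L^2(\mu)}^2\le T^{-n}$. By (16), $r_m^{2n}/(24\tau)\ge N^{2\eta}$ for large $m$. Summing over the possible initial times and lengths bounds the probability of a run by
$$CN^2T^{-n/2}\exp(N^\eta-N^{2\eta}).$$
This proves the claim.

*Conclusion.* Choose $m_1$ so large that the failure probabilities from stage $m_1$ onward sum to less than $1/2$, and that (17) implies $x\in O$ for $m\ge m_1$. The latter is possible because $d_m=o(s_m^2)$.

Now run the method on $F$. The starting point of stage $m_1$ has an everywhere positive density, so it lies in $D_{m_1-1}$ with positive probability. From that point, drive the methods for $F$ and $F_0$ by the same random variables. Their iterates have densities, so almost surely they use only true gradients. The two runs thus agree as long as they stay in $O$. Hence, with positive probability, (17) holds in every stage $m\ge m_1$ of the run for $F$.

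On this event all cluster points lie in $\Gamma\cup\{0\}$. At a point of $\Gamma$, the limiting subgradients of the distance function are normal to $\Gamma$ [18, Example 8.53]. Every element of $\partial F$ there has inner product $\theta'(s)>0$ with the tangent vector $(1,\gamma'(s))$. By Theorem 5.1, the iterates are almost surely bounded and have no cluster point on $\Gamma$. They therefore converge to $0$. ■

## Section 7. Applications in Stochastic Programming

We first remove the global Lipschitz condition.

**Corollary 7.1 (Local Minimizers).** *Assume (i) and (2). Suppose that (ii) and (iii) hold on each ball, with $\ell$ and $L$ depending on the ball. Then, almost surely on the event that the iterates are bounded:*

- (a) *$F(x_k)$ converges, and $0\in\partial F(\bar x)$ at every cluster point $\bar x$;*
- (b) *if (13) holds, every cluster point is terminal;*
- (c) *if (13) holds and $F$ is locally definable in an o-minimal structure on the real field, every cluster point is a local minimizer.*

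Proof: For each integer $R$, compose $f_w$ with the projection onto $\overline B(0,R)$. Keep $G$ on the open ball. Elsewhere use the gradient of the new integrand where it exists, and zero where it does not. The new data satisfy (i)–(iii). With the same random variables, the new iterates coincide with the original ones on any run that stays in $B(0,R)$.

Theorems 5.1 and 5.2 apply to all $R$ simultaneously. A bounded run, together with any compact set, lies in one of these balls. This proves (a) and (b), and (c) follows from 2.2. ■

Part (c) applies, for example, to a finite average of squared losses of a ReLU network, and to two-stage programs with finitely many scenarios and locally Lipschitzian semialgebraic costs. Degenerate saddle points and failures of Clarke regularity are allowed.

Finally, we return to optimality conditions of the kind studied in [3, Section 6]. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, with normal cone $N_X$. Consider
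$$\min_{x\in X}\ \int_Wf_w(x)\,P(dw). \tag{SP}$$

**Corollary 7.2 (Optimality Conditions).** *Assume (i)–(iii), (2) and (13), and let $\lambda>L$. Apply the method to $f_w+\lambda\operatorname{dist}(\cdot,X)$, adding $\lambda\nabla\operatorname{dist}(x,X)$ to $G(x,w)$ when $x\notin X$. Almost surely the iterates are bounded, and every cluster point $\bar x$ lies in $X$ and admits a measurable selection $u(w)\in\partial^\diamond f_w(\bar x)$ with*
$$-\int_Wu(w)\,P(dw)\in N_X(\bar x).$$

Proof: The penalized data satisfy (i)–(iii), and $F+\lambda\operatorname{dist}(\cdot,X)$ has bounded sublevel sets. By Theorems 5.1 and 5.2, the iterates are bounded and their cluster points are terminal for this function. A point outside $X$ is not terminal, since the function decreases strictly along the segment to its projection onto $X$. Thus $\bar x\in X$.

The Michel-Penot subdifferential of a sum is contained in the sum of the subdifferentials, and for a convex function it is the usual subdifferential [3, Proposition 3.9 and 2.5]. Hence 2.1 gives $0\in\partial^\diamond F(\bar x)+N_X(\bar x)$. By [3, Theorem 5.2], every element of $\partial^\diamond F(\bar x)$ is the integral of a measurable selection of $\partial^\diamond f_w(\bar x)$. ■

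## REFERENCES

[1] D.G. Aronson, "Non-negative solutions of linear parabolic equations", *Annali della Scuola Normale Superiore di Pisa* 22 (1968) 607-694.

[2] O. Bencheikh and B. Jourdain, "Convergence in total variation of the Euler-Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise", *SIAM Journal on Numerical Analysis* 60 (2022) 1701-1740.

[3] J.R. Birge and L. Qi, "The Michel-Penot subdifferential and stochastic programming", Technical Report 89-23, Department of Industrial and Operations Engineering, University of Michigan, 1989.

[4] T.K. Carne, "A transmutation formula for Markov chains", *Bulletin des Sciences Mathématiques* 109 (1985) 399-405.

[5] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics", *SIAM Journal on Optimization* 30 (2020) 1327-1338.

[6] D. Davis, D. Drusvyatskiy and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization", arXiv:2108.11832.

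[7] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, "Stochastic subgradient method converges on tame functions", *Foundations of Computational Mathematics* 20 (2020) 119-154.

[8] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84 (1996) 497-540.

[9] M. Fukushima, Y. Oshima and M. Takeda, **Dirichlet Forms and Symmetric Markov Processes**, second edition, de Gruyter, Berlin, 2011.

[10] S.B. Gelfand and S.K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$", *SIAM Journal on Control and Optimization* 29 (1991) 999-1018.

[11] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming", *SIAM Journal on Optimization* 23 (2013) 2341-2368.

[12] B. Hajek, "Cooling schedules for optimal annealing", *Mathematics of Operations Research* 13 (1988) 311-329.

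[13] R.A. Holley, S. Kusuoka and D.W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing", *Journal of Functional Analysis* 83 (1989) 333-347.

[14] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions", arXiv:2610.11298, 2026.

[15] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance", arXiv:2610.07777, 2026.

[16] R. Lyons and Y. Peres, **Probability on Trees and Networks**, Cambridge University Press, New York, 2016.

[17] P. Michel and J.-P. Penot, "Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes", *C. R. Acad. Sci. Paris* 298 (1984) 269-272.

[18] R.T. Rockafellar and R.J-B. Wets, **Variational Analysis**, Springer-Verlag, Berlin, 1998.

[19] D.W. Stroock and S.R.S. Varadhan, **Multidimensional Diffusion Processes**, Springer-Verlag, Berlin, 1979.

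[20] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions", *Proceedings of the 37th International Conference on Machine Learning* (2020).

[21] Y. Zhang, P. Liang and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics", *Proceedings of the 30th Conference on Learning Theory* (2017).
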